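\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Res}{Res}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle{#1},{#2}\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\framework}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\textwidth}#1\noindent{\bf end}\end{minipage}}\par\medskip}

\begin{document}

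\title{Tight iteration-complexity of deterministic variable metric methods: ADMM, reweighted least squares and linear programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how fast a deterministic method of ADMM type can be if it may choose a new positive definite penalty matrix for every subproblem. Let there be $n$ coupling constraints, measured in the $\ell_p$ norm, and let multipliers be measured in the dual norm. For $1\le R/\rho\le n$, the pointwise iteration-complexity of reaching residual $\rho$ from initial distance $R$ is shown to be $n^{\alpha}(R/\rho)^{1-\alpha}$ up to powers of $\log n$, where $\alpha=|p-2|/(2p+|p-2|)$. In the maximum norm, this is the bound of the Euclidean theory raised to the power $2/3$. It is attained, for arbitrary maximal monotone operators, by a regularized method with diagonal penalties. The lower bound holds already for affine subspaces, where a subproblem is a weighted least-squares problem. Its proof also shows that two long-standing barriers cannot be passed by deterministic methods which access the constraints through such problems. Constant-factor $\ell_\infty$ or $\ell_1$ regression needs $n^{1/3}$ of them, up to logarithms, and well-conditioned linear feasibility needs $\Theta(\sqrt n)$, the number used by interior-point methods.
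\end{abstract}

\section{Introduction}\label{sec:int}

We study the number of subproblems needed to solve the linearly constrained convex program
\begin{equation}\label{prob}
\inf\{f(y)+g(s):Cy+Ds=c\},
\end{equation}
where $f$ and $g$ are proper closed convex functions on finite-dimensional spaces, $C$ and $D$ are linear operators with values in $\R^n$, and $c\in\R^n$. The subproblems are
\begin{equation}\label{sub}
\min_y\Big\{f(y)+\tfrac12\norm{Cy-v}_W^2\Big\},\qquad
\min_s\Big\{g(s)+\tfrac12\norm{c-Ds-v}_W^2\Big\},
\end{equation}
where $\norm{u}_W^2=\inner{Wu}{u}$, and the vector $v$ and the positive definite matrix $W$ are chosen by the method.

The alternating direction method of multipliers (ADMM) solves \eqref{sub} with $W=\beta I$. In the Euclidean norm, its known pointwise and ergodic iteration-complexities are $\Oh(\rho^{-2})$ and $\Oh(\rho^{-1})$, respectively \cite{MS}. Gon\c calves, Melo and Monteiro \cite{GMM} lowered the pointwise bound to $\Oh(\rho^{-1}\log\rho^{-1})$ by a dynamically regularized non-Euclidean hybrid proximal extragradient (HPE) framework. Anchoring later removed the logarithm \cite{Kim,SYZZ}. The order $\rho^{-1}$ is optimal for Euclidean resolvents \cite{PR}; see \cite{LL,WS} for lower bounds on function values.

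Variable penalty matrices have a long history \cite{KM} and remain an active subject \cite{percon,ZGU}. The complexity analysis in \cite{GAM} shows that a slowly varying metric preserves the classical rates. It does not say how much a varying metric can gain. We answer this question for the pointwise termination criterion of \cite{GMM}, with its two residuals measured in a pair of dual norms:
\begin{equation}\label{kkt}
C^*x\in\partial f(y),\quad D^*x'\in\partial g(s),\quad
\norm{Cy+Ds-c}_p\le\rho,\quad \norm{x-x'}_{p'}\le\rho .
\end{equation}
Here $p\in[1,\infty]$ and $1/p+1/p'=1$. The case $p=\infty$ asks that every constraint hold to within $\rho$. Throughout the paper,
\begin{equation}\label{expo}
p^*=\max\{p,p'\},\qquad \kappa=\frac12-\frac1{p^*},\qquad
\alpha=\frac{\kappa}{1+\kappa},\qquad q=\min\{p^*,2+\log n\}.
\end{equation}
Let $R$ bound the initial errors in $Cy$ and $x$, in the $\ell_p$ and $\ell_{p'}$ norms. With the best $\beta$, the Euclidean results give the bound $\Oh(n^\kappa R/\rho)$. Our results are the following.

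\begin{itemize}
\item[(i)] For $1\le R/\rho\le n$, the optimal deterministic complexity of \eqref{kkt} is
\[
(n^\kappa R/\rho)^{1/(1+\kappa)}=n^\alpha(R/\rho)^{1-\alpha}
\]
up to powers of $\log n$. Diagonal matrices $W$ attain it, and full matrices cannot improve it (Theorem~\ref{th:point} and Corollary~\ref{cr:tight}(a)).
\item[(ii)] Minimizing $\norm{\cdot}_p$ over an affine subspace of $\R^n$ to within a factor of two requires $\Omega(n^\alpha/q)$ weighted least-squares problems, for every deterministic method that accesses the subspace only in this way (Corollary~\ref{cr:tight}(b)).
\item[(iii)] In the same model, finding a nonnegative point of an affine subspace which contains a well-scaled positive point has complexity $\Theta(\sqrt n)$ (Theorem~\ref{th:lp}).
\end{itemize}

Results (ii) and (iii) explain two exponents that have resisted improvement. The exponent $1/3$, which is $\alpha$ for $p\in\{1,\infty\}$, first appeared in the width-reduction method of \cite{CKMST} for maximum flow. For $\ell_\infty$ and $\ell_1$ regression with relative accuracy $\varepsilon$, Ene and Vladu \cite{EV} use $\Oh(n^{1/3}\varepsilon^{-2/3}\log\varepsilon^{-1}+\varepsilon^{-2}\log n)$ weighted least-squares problems. For $1<p<\infty$, the method of \cite{AKPS} has exactly the exponent $\alpha$. The exponent $1/2$ is that of interior-point methods \cite{Ren,MA}. Earlier lower bounds concern either families of interior-point methods with prescribed directions or neighborhoods \cite{TY,DNT,AGV}, or general convex functions accessed by a ball oracle \cite{ball}. To our knowledge, polynomial lower bounds of these orders were not known for methods with freely chosen weights. Ours allow unlimited memory and computation between subproblems. They do not cover randomized methods.

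Section~\ref{sec:hpe} describes a variable metric framework for the sum of two maximal monotone operators. It combines the parallel resolvent step of projective splitting \cite{ES} with an extragradient update in the spirit of \cite{SS,GMM}. The potential is a variant of the Bellman function of Nazarov and Treil \cite{NT}. As in Sherman's area-convex regularizer \cite{She}, the primal weights depend on the dual state. A counting argument for shortened steps takes the place of width reduction.

Section~\ref{sec:reg} turns the resulting ergodic bound into a pointwise one. It uses regularization with moving centers, an idea found in \cite{AZ,LOZ}, and the doubling scheme of \cite{GMM} for the unknown distance $R$.

Section~\ref{sec:low} proves the lower bounds by a resisting oracle in the sense of \cite{NY}. Its main ingredient is Lemma~\ref{lm:step}. The oracle keeps a hidden solution and a hidden certificate that all its answers are inaccurate. It can answer any subproblem by moving these two vectors by increments $d$ and $e$ for which $\norm d_W\norm e_{W^{-1}}$ is large. One flat and one spiked increment give the exponent $\alpha$, and two positive spikes give the exponent $1/2$. This section can be read independently of Sections~\ref{sec:hpe} and~\ref{sec:reg}. Notation is fixed in Subsection~\ref{sec:bas}, and three auxiliary proofs are placed in the appendix.

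\subsection{Basic concepts and notation}\label{sec:bas}

We write $\inner{\cdot}{\cdot}$ and $\perp$ for the standard inner product and orthogonality in $\R^n$, and put $\inner uv_W=\inner{Wu}v$. The all-ones vector is $\one$, and the $i$-th unit vector is $\one_i$. The normal cone operator of a closed convex set $U$ is $N_U$. All constants implied by $\Oh$ and $\Omega$ are absolute.

For a monotone operator $T$, we write $x\in T^{[\varepsilon]}(u)$ if $\inner{x-\xi}{u-z}\ge-\varepsilon$ whenever $\xi\in T(z)$. Suppose that $x_k\in T(u_k)$, and let a bar denote the average over $k$ with given nonnegative weights. Averaging the monotonicity inequalities gives the well-known transportation formula
\begin{equation}\label{transp}
\varepsilon:=\overline{\inner xu}-\inner{\bar x}{\bar u}\ge0,\qquad \bar x\in T^{[\varepsilon]}(\bar u).
\end{equation}

Most of the paper concerns the inclusion
\begin{equation}\label{mip}
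0\in A(u)+B(u),
\end{equation}
where $A$ and $B$ are maximal monotone on $\R^n$. A \emph{solution pair} is a pair $(u^*,x^*)$ with $x^*\in A(u^*)$ and $-x^*\in B(u^*)$. A \emph{$\rho$-solution} is a quadruple $(u,x,u',x')$ with
\begin{equation}\label{rhosol}
x\in A(u),\quad -x'\in B(u'),\quad \norm{u-u'}_p\le\rho,\quad\norm{x-x'}_{p'}\le\rho .
\end{equation}

\begin{definition}
A \emph{query} to a maximal monotone operator $T$ is a pair $(W,v)$ with $W$ symmetric positive definite. Its \emph{answer} is the unique $u$ such that $W(v-u)\in T(u)$, and $W(v-u)$ is its \emph{multiplier}. The query is \emph{diagonal} if $W$ is. A \emph{deterministic method} chooses each query, and its output, as an arbitrary function of the earlier answers.
\end{definition}

The answer exists by Minty's theorem. For $T=N_U$, it is the projection of $v$ onto $U$ in the norm $\norm\cdot_W$, and we speak of a query to $U$.

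\section{A variable metric framework for the sum of two operators}\label{sec:hpe}

This section presents a framework for \eqref{mip} with diagonal queries and derives its ergodic convergence rate. We assume $2\le p<\infty$ until Theorem~\ref{th:erg}, and put $\nu=1-2/p$.

The framework is driven by a function of two real variables. For $(S,G)\in\R^2$, define
\begin{equation}\label{pot}
m=\max\Big\{\frac1n+|S|^p,\ (\nu G^2)^{1/(1+\nu)}\Big\},\qquad t=m^\nu,\qquad
\Phi(S,G)=m+\frac{G^2}{t},
\end{equation}
\begin{equation}\label{center}
\theta=1-\frac{\nu G^2}{mt},\qquad \hat x=\theta p|S|^{p-2}S,\qquad \hat u=\frac{2G}t .
\end{equation}
The next result is proved in Appendix~\ref{app:pot}.

\begin{lemma}\label{lm:pot}
For all $S,G\in\R$:
\begin{itemize}
\item[(a)] $\Phi(0,0)=1/n$, $\ \Phi(S,G)\ge\max\{|S|^p,|G|^{p'}\}$ and $t\ge n^{-\nu}$;
\item[(b)] for all $a,b\in\R$,
\[
\Phi(S+b,G+a)\le\Phi(S,G)+\hat xb+\hat ua+3a^2/t+8p^2tb^2+2(p|b|)^p .
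\]
\end{itemize}
\end{lemma}

\framework{
{\bf Framework 1} (A variable metric extragradient scheme for \eqref{mip}).
\begin{itemize}
\item[(0)] Given $N\ge1$, set $\lambda=\min\{1,N/n\}^{\nu/2}/(28p)$, $S_0=G_0=0\in\R^n$ and $k=1$;
\item[(1)] apply \eqref{pot}--\eqref{center} to each coordinate of $(S_{k-1},G_{k-1})$ to get $t_k,\hat x_k,\hat u_k\in\R^n$, and set $W_k=\diag(t_k)/(12\lambda)$;
\item[(2)] find $u_k$ and $u_k'$ such that
\[
x_k:=\hat x_k-W_k(u_k-\hat u_k)\in A(u_k),\qquad x_k':=\hat x_k+W_k(u'_k-\hat u_k)\in-B(u_k'),
\]
and set $a_k=x_k'-x_k$ and $b_k=u_k'-u_k$;
\item[(3)] let $\lambda_k$ be the largest number in $(0,\lambda]$ satisfying
\begin{equation}\label{clip}
16\,(p\lambda_k\norm{b_k}_p)^p\le\lambda_k\norm{b_k}_{W_k}^2,
\end{equation}
and set $S_k=S_{k-1}+\lambda_kb_k$ and $G_k=G_{k-1}+\lambda_ka_k$;
\item[(4)] stop if $k=N$; otherwise increase $k$ by one and return to step 1.
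\end{itemize}}

Two comments are in order. First, step 2 consists of the diagonal queries $(W_k,\hat u_k\pm W_k^{-1}\hat x_k)$, one to each operator. All other steps take $\Oh(n)$ elementary operations. Second, a quadratic penalty cannot prevent large entries in $b_k$, so the stepsize is chosen after $b_k$ is seen. We call the step \emph{short} if $\lambda_k<\lambda$. The proof below shows that each short step lowers the potential by a definite amount.

Define the affine functions
\[
\Gamma_k(z,\xi)=\inner{x_k-\xi}{u_k-z}-\inner{x_k'-\xi}{u_k'-z}
=\inner{x_k}{u_k}-\inner{x_k'}{u_k'}+\inner{a_k}z+\inner\xi{b_k},
\]
and let a bar denote the average with weights proportional to $\lambda_1,\dots,\lambda_N$.

\begin{proposition}\label{pr:erg}
If $\norm z_p\le1$ and $\norm\xi_{p'}\le1$, then $\bar\Gamma(z,\xi)\le4/(N\lambda)$.
\end{proposition}

\begin{proof}
Let $\Phi_k$ be the sum of $\Phi$ over the coordinates of $(S_k,G_k)$, and let $E_k=\norm{a_k}^2_{W_k^{-1}}+\norm{b_k}^2_{W_k}$. Apply Lemma~\ref{lm:pot}(b) to each coordinate. The three remainders add up to
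\[
\frac{\lambda_k^2}{4\lambda}\norm{a_k}^2_{W_k^{-1}}+96p^2\lambda\lambda_k^2\norm{b_k}^2_{W_k}+2(p\lambda_k\norm{b_k}_p)^p\le\frac{\lambda_k}4E_k,
\]
where we used $\lambda_k\le\lambda\le1/(28p)$ and \eqref{clip}. Hence
\[
\Phi_k-\Phi_{k-1}\le\lambda_k\big(\inner{a_k}{\hat u_k}+\inner{\hat x_k}{b_k}\big)+\lambda_kE_k/4 .
\]
By step 2 and the parallelogram law,
\[
\Gamma_k(\hat u_k,\hat x_k)=-\norm{u_k-\hat u_k}_{W_k}^2-\norm{u'_k-\hat u_k}_{W_k}^2=-E_k/2 .
\]
Thus $\Gamma_k(z,\xi)=-E_k/2+\inner{a_k}{z-\hat u_k}+\inner{\xi-\hat x_k}{b_k}$. Combining these relations and summing, we get
\begin{equation}\label{budget}
\sum_{k=1}^N\lambda_k\Gamma_k(z,\xi)+\frac14\sum_{k=1}^N\lambda_kE_k\le\inner{G_N}z+\inner\xi{S_N}-\Phi_N+\Phi_0\le2 .
\end{equation}
The last inequality follows from Young's inequality, since Lemma~\ref{lm:pot}(a) gives $\Phi_0=1$ and $\Phi_N\ge\norm{S_N}_p^p/p+\norm{G_N}_{p'}^{p'}/p'$.

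Suppose that step $k$ is short, and put $\omega=p\lambda_k\norm{b_k}_p>0$. Then \eqref{clip} is an equality. Since the entries of $t_k$ are at least $n^{-\nu}$ and $\norm{b_k}_2\ge\norm{b_k}_p$,
\[
16\omega^p=\lambda_k\norm{b_k}^2_{W_k}\ge\frac{n^{-\nu}\omega^2}{12p^2\lambda^2}>64N^{-\nu}\omega^2 .
\]
This is impossible if $p=2$. If $p>2$, it gives $\omega^p>1/N$, because $\nu=(p-2)/p$. So every short step has $\lambda_kE_k/4>4/N$.

There is nothing to prove if $\bar\Gamma(z,\xi)\le0$. Otherwise, \eqref{budget} shows that fewer than $N/2$ steps are short. Then $\sum_k\lambda_k\ge N\lambda/2$, and the conclusion follows from \eqref{budget}.
\end{proof}

To state the result for all exponents, define
\[
\mathcal E(n,N)=\frac{336\,q}{N}\max\Big\{1,\frac nN\Big\}^{\kappa},
\]
where $q$ is given by \eqref{expo} for the dimension in the first argument.

\begin{theorem}\label{th:erg}
Let $p\in[1,\infty]$, $R>0$ and $N\ge1$. With $N$ diagonal queries to each operator, one can compute points $x_k\in A(u_k)$ and $-x_k'\in B(u_k')$, and averaging weights, such that
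\[
\bar\Gamma(z,\xi)\le\mathcal E(n,N)R^2\qquad\text{whenever }\ \norm z_p\le R,\ \norm\xi_{p'}\le R .
\]
\end{theorem}

\begin{proof}
Let $p\ge2$. Then $2\le q\le p$ and $n^{1/q-1/p}\le3$, so $\norm z_q\le3\norm z_p$ and $\norm\xi_{q'}\le\norm\xi_{p'}$. Run Framework~1 with exponent $q$ on $R^{-1}A(3R\,\cdot)$ and $R^{-1}B(3R\,\cdot)$. Undoing the scaling multiplies $\Gamma_k$ by $3R^2$. The claim follows from Proposition~\ref{pr:erg}, as $1/2-1/q\le\kappa$.

For $p<2$, apply the case of exponent $p'$ to $A^{-1}$ and $-B^{-1}(-\,\cdot)$. This exchanges points with multipliers, and $z$ with $\xi$, in $\Gamma_k$. A query $(W,v)$ to these operators is answered by the query $(W^{-1},Wv)$ to $A$ or $(W^{-1},-Wv)$ to $B$.
\end{proof}

\begin{corollary}\label{cr:feas}
Let $A=N_U$ and $B=N_V$, where the closed convex sets $U$ and $V$ have a common point $u^*$ with $\norm{u^*}_p\le R$. Then $\bar u\in U$, $\bar u'\in V$ and $\norm{\bar u-\bar u'}_p\le\mathcal E(n,N)R$.
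\end{corollary}

\begin{proof}
Monotonicity gives $\bar\Gamma(u^*,0)\ge0$, so $\inner\xi{\bar u'-\bar u}\le\bar\Gamma(u^*,\xi)$. Maximize over $\norm\xi_{p'}\le R$.
\end{proof}

\section{A regularized framework and its pointwise iteration-complexity}\label{sec:reg}

This section uses Theorem~\ref{th:erg} to compute a $\rho$-solution of \eqref{mip}, for any $p\in[1,\infty]$, and then specializes the result to \eqref{prob}.

Let $T=A\times B$ act on $\R^{2n}$. For $\bu=(u^1,u^2)$ and $\bx=(x^1,x^2)$, define the seminorm
\[
\Res(\bu,\bx)=\max\big\{\norm{u^1-u^2}_p,\ \norm{x^1+x^2}_{p'}\big\}.
\]
If $\bx\in T(\bu)$ and $\Res(\bu,\bx)\le\rho$, then $(u^1,x^1,u^2,-x^2)$ is a $\rho$-solution. We regularize the coupling $u^1=u^2$ by means of
\[
h_\mu(\bu)=\frac\mu2\norm{u^1}_p^2+\frac1{2\mu}\norm{u^2-u^1}_p^2 .
\]
If $-\bx\in\partial h_\mu(\bu)$, then
\begin{equation}\label{hmu}
\norm{x^1+x^2}_{p'}=\mu\norm{u^1}_p,\quad
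\norm{u^2-u^1}_p=\mu\norm{x^2}_{p'},\quad
-\inner\bx\bu=\mu\big(\norm{u^1}_p^2+\norm{x^2}_{p'}^2\big).
\end{equation}

\framework{
{\bf Framework 2} (A static regularized cycle).
\begin{itemize}
\item[] Input: $\bu^\circ,\bx^\circ\in\R^{2n}$, $\mu\in(0,1]$ and $r>0$;
\item[(0)] let $N$ be the least positive integer with $\mathcal E(2n,N)\le\mu/512$;
\item[(1)] apply Theorem~\ref{th:erg} in $\R^{2n}$, with $R=4$, to the operators
\[
\bu\mapsto r^{-1}\big(T(\bu^\circ+r\bu)-\bx^\circ\big)\qquad\text{and}\qquad\partial h_\mu;
\]
\item[(2)] output $(\bu^+,\bx^+)=(\bu^\circ+r\bar\bu,\ \bx^\circ+r\bar\bx)$.
\end{itemize}}

A cycle makes $N$ diagonal queries to each of $A$ and $B$. Queries to $\partial h_\mu$ involve no problem data and are not counted. Treating $\partial h_\mu$ as a separate operator is what keeps the penalties in the subproblems of $A$ and $B$ quadratic.

\begin{lemma}\label{lm:cycle}
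Assume one of the following:
\begin{itemize}
\item[(a)] $\bu^\circ=(u_0,u_0)$, $\bx^\circ=(x_0,-x_0)$, and some solution pair satisfies $\norm{u^*-u_0}_p\le r/4$ and $\norm{x^*-x_0}_{p'}\le r/4$;
\item[(b)] $\bx^\circ\in T^{[\mu r^2/2]}(\bu^\circ)$.
\end{itemize}
Then $\bx^+\in T^{[\mu r^2/32]}(\bu^+)$ and $\Res(\bu^+,\bx^+)\le\Res(\bu^\circ,\bx^\circ)+2\mu r$.
\end{lemma}

\begin{proof}
Let $(\bu_k,\bx_k,\bu_k',\bx_k')$ be the points computed in step 1. Define $P$, $Y\ge0$ and $\Delta$ by
\[
P=\overline{\inner\bx\bu},\qquad \mu Y^2=-\overline{\inner{\bx'}{\bu'}},\qquad
\Delta=\norm{\bar\bx'-\bar\bx}_{p'}+\norm{\bar\bu'-\bar\bu}_p,
\]
and put $\Theta=\mu Y^2+4\Delta$. Maximizing over $(z,\xi)$ in Theorem~\ref{th:erg} gives
\begin{equation}\label{PT}
P+\Theta\le\mu/32 .
\end{equation}
By \eqref{hmu}, Jensen's inequality and $\mu\le1$,
\begin{equation}\label{resb}
\Res(\bar\bu,\bar\bx)\le\mu Y+2\Delta,\qquad\norm{\bar\bu'}_p\le3Y,\qquad\norm{\bar\bx'}_{p'}\le3Y .
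\end{equation}
In case (b), $P\ge-\mu/2$. In case (a), put $z=(u^*-u_0)/r$ and $\xi=(x^*-x_0)/r$. Monotonicity of $T$ gives
\[
P\ge\inner{\bar x^1+\bar x^2}z+\inner\xi{\bar u^1-\bar u^2}\ge-(\mu Y+2\Delta)/2\ge-(\mu+\Theta)/4 .
\]
In both cases \eqref{PT} yields $\Theta\le\mu$. Hence $Y\le1$, $\Delta\le\mu/4$, $\norm{\bar\bu}_p\le4$ and $\Res(\bar\bu,\bar\bx)\le2\mu$. The last bound proves the second claim.

By \eqref{transp} applied to $\partial h_\mu$, we have $-\inner{\bar\bx'}{\bar\bu'}\le\mu Y^2$. Therefore
\[
P-\inner{\bar\bx}{\bar\bu}=P-\inner{\bar\bx'}{\bar\bu'}+\inner{\bar\bx'-\bar\bx}{\bar\bu}+\inner{\bar\bx'}{\bar\bu'-\bar\bu}\le P+\Theta\le\mu/32 .
\]
The first claim follows by applying \eqref{transp} to the other operator and undoing the scaling.
\end{proof}

\framework{
{\bf Framework 3} (A dynamic regularized variable metric method for \eqref{mip}).
\begin{itemize}
\item[(0)] Given $u_0,x_0\in\R^n$ and $\rho>0$, set $\D=\rho$;
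\item[(1)] set $\bu=(u_0,u_0)$, $\bx=(x_0,-x_0)$, $r=\D$ and $\mu=\rho/(8\D)$;
\item[(2)] replace $(\bu,\bx)$ by the output of Framework 2 with input $(\bu,\bx,\mu,r)$; if $\mu r^2>\rho^2/n$, set $r\leftarrow r/4$ and $\mu\leftarrow\min\{1,2\mu\}$, and repeat this step;
\item[(3)] make the query $(I,\bu+\bx)$ to $T$, with answer $\tilde\bu$ and multiplier $\tilde\bx$; if $\Res(\tilde\bu,\tilde\bx)\le\rho$, output this pair; otherwise double $\D$ and return to step 1.
\end{itemize}}

\begin{theorem}\label{th:point}
Assume that some solution pair satisfies $\norm{u^*-u_0}_p\le R$ and $\norm{x^*-x_0}_{p'}\le R$. Then Framework~3, which does not use $R$, finds a $\rho$-solution with
\begin{equation}\label{bound}
\Oh\Big(\log(2n)\,\Psi\big(q(1+R/\rho)\big)\Big),\qquad\Psi(\tau):=\tau+n^\alpha\tau^{1-\alpha},
\end{equation}
diagonal queries.
\end{theorem}

\begin{proof}
Suppose that $\D\ge4R$. The first cycle satisfies Lemma~\ref{lm:cycle}(a), and the conclusion for each cycle implies (b) for the next. The product $\mu r$ starts at $\rho/8$ and is at least halved after each cycle. So on reaching step 3 we have $\Res(\bu,\bx)\le\rho/2$ and $\bx\in T^{[\varepsilon]}(\bu)$ with $\varepsilon=\rho^2/(32n)$. Since $\tilde\bx-\bx=\bu-\tilde\bu$, the latter inclusion gives $\norm{\tilde\bu-\bu}_2^2\le\varepsilon$. Thus
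\[
\Res(\tilde\bu,\tilde\bx)\le\rho/2+\norm{\tilde\bu-\bu}_1\le\rho/2+\sqrt{2n\varepsilon}\le\rho .
\]
The method therefore stops with $\D\le\max\{\rho,8R\}$.

A cycle costs $\Oh(\Psi(q/\mu))$ queries, and $\Psi(2\tau)\ge2^{2/3}\Psi(\tau)$. For a fixed $\D$, the cycles with $\mu<1$ thus cost $\Oh(\Psi(q\D/\rho))$ in total. Cycles with $\mu=1$ have $r\le\rho/8$, so there are $\Oh(\log(2n))$ of them. Summing geometrically over the values of $\D$ gives \eqref{bound}.
\end{proof}

\begin{corollary}\label{cr:admm}
Assume that \eqref{prob} has a solution $(y^*,s^*)$ with a Lagrange multiplier $x^*$, and that the ranges of $C^*$ and $D^*$ meet $\ri(\dom f^*)$ and $\ri(\dom g^*)$, respectively. Let $R=\max\{\norm{Cy^*-u_0}_p,\norm{x^*-x_0}_{p'}\}$. Then a quadruple satisfying \eqref{kkt} can be found by solving a number of subproblems \eqref{sub} bounded by \eqref{bound}, all with diagonal $W$.
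\end{corollary}

\begin{proof}
Let $\tilde f(u)=\inf\{f(y):Cy=u\}$ and $\tilde g(u)=\inf\{g(s):c-Ds=u\}$. By \cite[Theorem 16.3]{Roc}, the range assumptions make these functions proper, closed and convex, and the infima are attained when finite. Hence $x\in\partial\tilde f(u)$ if and only if $u=Cy$ for some $y$ with $C^*x\in\partial f(y)$. Likewise, $-x'\in\partial\tilde g(u')$ if and only if $u'=c-Ds$ for some $s$ with $D^*x'\in\partial g(s)$. For $A=\partial\tilde f$ and $B=\partial\tilde g$, the queries are the subproblems \eqref{sub}, $(Cy^*,x^*)$ is a solution pair, and \eqref{rhosol} becomes \eqref{kkt}.
\end{proof}

\section{Lower bounds for deterministic variable metric methods}\label{sec:low}

Subsection~\ref{sec:state} states the lower bounds. Subsection~\ref{sec:oracle} builds the resisting oracle on which they rest, and the last two subsections complete the proofs.

\subsection{The lower bounds and their consequences}\label{sec:state}

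\begin{theorem}\label{th:low}
Let $p\in[1,\infty]$, $R>0$, $K=N+2$ and $n\ge72K$, and put
\[
\ell=\frac{R}{2016\,qK}\Big(\frac nK\Big)^\kappa .
\]
Consider a deterministic method that makes at most $N$ queries to two affine subspaces of $\R^n$ and outputs a point of each. There exist affine subspaces $U$ and $V$, with a common point $u^*$ satisfying $\norm{u^*}_p\le R$, for which its outputs $u\in U$ and $u'\in V$ obey
\[
\norm{u-u^*}_p\ge\ell,\qquad\norm{u-u'}_p\ge2\ell .
\]
\end{theorem}

Together with Corollary~\ref{cr:feas}, this determines the optimal error for two-set feasibility, when $N\ge2$ and $n\ge72(N+2)$, as $R(n/N)^\kappa/N$ within a factor $\Oh(q)$ on either side. For fixed $1<p<\infty$, this factor is a constant.

\begin{corollary}\label{cr:tight}
Let $p\in[1,\infty]$, and consider deterministic methods making at most $N$ queries.
\begin{itemize}
\item[(a)] If a method finds a $\rho$-solution of every instance satisfying the assumption of Theorem~\ref{th:point}, or only of those with $A$ and $B$ normal cones of affine subspaces, then
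\[
N+2=\Omega\Big(\min\Big\{n,\ n^\alpha\Big(\frac R{q\rho}\Big)^{1-\alpha}\Big\}\Big).
\]
\item[(b)] Given an affine subspace $U$ which meets the unit $\ell_p$ ball, finding $u\in U$ with $\norm u_p\le2$ requires $N+2=\Omega(n^\alpha/q)$, and $\Oh(qn^\alpha)$ diagonal queries suffice.
\end{itemize}
\end{corollary}

\begin{proof}
For (a), take $u_0=x_0=0$, $A=N_U$ and $B=N_V$, so that $(u^*,0)$ is a solution pair. Theorem~\ref{th:low} forces $n<72K$ or $2\ell\le\rho$. For (b), take $R=1$ and use one extra query to obtain a point of $V$. The theorem, with $N+1$ in place of $N$, forces $n<72K$ or $\ell\le3$. The upper bound in (b) is Corollary~\ref{cr:feas} with $V$ the unit ball.
\end{proof}

The second theorem concerns linear feasibility, in which $V=\R^n_+$ is known. Let $\mathcal U_n$ be the class of affine subspaces of $\R^n$ containing a point $u^*$ with
\[
u^*\ge\one,\qquad\inner\one{u^*}\le4n .
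\]

\begin{theorem}\label{th:lp}
Consider the problem of finding a point of $U\cap\R^n_+$, where $U\in\mathcal U_n$.
\begin{itemize}
\item[(a)] If $N+1\le\sqrt n/5000$, then every deterministic method making at most $N$ queries to $U$ fails for some $U\in\mathcal U_n$.
\item[(b)] A primal-dual interior-point method always succeeds with at most $8\sqrt n+3$ diagonal queries.
\end{itemize}
\end{theorem}

Three remarks clarify the scope of these results. First, the Newton system of a primal-dual interior-point method is a diagonal query, as Appendix~\ref{app:ipm} illustrates. Part (a) therefore applies to any deterministic choice of weights, targets, stepsizes and combinations of earlier directions that is based on the answers. Each right-hand side counts as one query. Second, the instances are strictly feasible with a large margin, so their difficulty does not come from high accuracy. The proof even shows that every answer has an entry at most $-1/4$. Third, methods which read the constraint matrix in other ways, or probe it with random vectors, are outside the model. These include methods based on leverage scores, such as \cite{LS}. We do not know whether randomization lowers the exponents.

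\subsection{A resisting oracle}\label{sec:oracle}

The oracle maintains two vectors $\hat u,\xi\in\R^n$. For each unknown subspace $Z$, of which there are one or two, it fixes a number $\gamma_Z\ne0$ and stores two finite sets. The set $\mathcal P_Z$ consists of one initial point and all answers to queries to $Z$. The set $\mathcal X_Z$ consists of their multipliers. The following conditions are preserved:
\begin{itemize}
\item[\bf I1)] $\inner x{u-\hat u}=0$ for all $x\in\mathcal X_Z$ and $u\in\mathcal P_Z$;
\item[\bf I2)] $\inner\xi{u-\hat u}=\gamma_Z$ for all $u\in\mathcal P_Z$.
\end{itemize}
For any initial $\hat u$ and $\xi\ne0$, they hold with $\mathcal X_Z=\emptyset$ and $\mathcal P_Z=\{\hat u+\gamma_Z\xi/\norm\xi_2^2\}$.

At the end, the oracle declares $u^*=\hat u$ and $Z=\aff(\mathcal P_Z\cup\{\hat u\})$. By {\bf I1}, all its answers are correct for this subspace. Before doing so, it treats each output point $u$ as one more query $(I,u)$ to the corresponding $Z$. If $u\in Z$, the answer is $u$ itself, so {\bf I2} applies to the output.

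\begin{lemma}\label{lm:step}
Assume that {\bf I1} and {\bf I2} hold after $k$ queries, and let $(W,v)$ be a new query to $Z$. There is a subspace $L$ of codimension at most $4k+8$ with the following property. For all $d,e\in L$ such that
\begin{equation}\label{incr}
\inner de=0,\qquad\norm d_W\norm e_{W^{-1}}\ge2|\gamma_Z|,
\end{equation}
the query can be answered so that {\bf I1} and {\bf I2} hold with $\hat u+d$ and $\xi+e$ in place of $\hat u$ and $\xi$.
\end{lemma}

\begin{proof}
Let $M$ be spanned by $v-\hat u$, $W^{-1}\xi$, and the sets $\mathcal P_{Z'}-\hat u$ and $W^{-1}\mathcal X_{Z'}$ for all unknown subspaces $Z'$. Then $\dim M\le2k+4$. Put $L=(M+WM)^\perp$, and let $d,e\in L$ satisfy \eqref{incr}. The vector $d$ is orthogonal to $\xi$ and to all stored multipliers. The vector $e$ is orthogonal to $d$ and to all sets $\mathcal P_{Z'}-\hat u$. So the update preserves {\bf I1} and {\bf I2} for the stored data.

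We now construct the answer. Let $u_0$ be the $W$-projection of $v$ onto $\aff\mathcal P_Z$, and let $E$ be the direction space of $\aff\mathcal P_Z$. By {\bf I1} and {\bf I2},
\[
E\subset\mathcal X_Z^\perp,\qquad\hat u-u_0\in\mathcal X_Z^\perp,\qquad\xi\perp E .
\]
Let $H$ be the $W$-orthogonal complement of $E$ in $\mathcal X_Z^\perp$, and let $\Pi$ be the $W$-orthogonal projector onto $H$. The kernel of $\Pi$ is spanned by $E$ and $W^{-1}\mathcal X_Z$, and hence lies in $M$. It follows that $\Pi M\subset M$, and that every vector $W$-orthogonal to $M$ lies in $H$. In particular,
\[
w=\Pi(v-u_0),\qquad b=\Pi(W^{-1}\xi)
\]
belong to $M\cap H$. As $v-u_0$ and $W^{-1}\xi$ are $W$-orthogonal to $E$, we have
\begin{equation}\label{repr}
\inner{v-u_0}\cdot_W=\inner w\cdot_W,\qquad\inner\xi\cdot=\inner b\cdot_W\qquad\text{on }\mathcal X_Z^\perp .
\end{equation}
Thus $\inner b{\hat u-u_0}_W=-\gamma_Z$, and $b\ne0$. Write $w=w_0+\sigma b$ with $\inner{w_0}b_W=0$.

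The vectors $d$ and $W^{-1}e$ are $W$-orthogonal to $M$ and to each other. As $\zeta$ runs over the $W$-unit circle of their span, the product $\inner\zeta d_W\inner e\zeta$ takes every value of modulus at most $\norm d_W\norm e_{W^{-1}}/2$. By \eqref{incr}, we can choose $\zeta$ so that this product equals $\gamma_Z$. Define
\[
\eta=\inner e\zeta,\qquad\theta=\frac{\eta^2}{\eta^2+\norm b_W^2},\qquad z=-(1-\theta)\sigma\eta\,\zeta,
\]
and note that $\theta\norm b_W^2=(1-\theta)\eta^2$. The answer and its multiplier are
\[
u=u_0+w_0+\theta\sigma b+z,\qquad x=W(v-u).
\]
Since $u-u_0\in H$, the old multipliers in $\mathcal X_Z$ satisfy {\bf I1} at $u$. By \eqref{repr}, the functional $\inner x\cdot$ equals $\inner{(1-\theta)\sigma b-z}\cdot_W$ on $\mathcal X_Z^\perp$. Hence $x\perp E$, and
\begin{align*}
\inner x{u-u_0}&=\theta(1-\theta)\sigma^2\norm b_W^2-(1-\theta)^2\sigma^2\eta^2=0,\\
\inner x{\hat u+d-u_0}&=-(1-\theta)\sigma\gamma_Z+(1-\theta)\sigma\eta\inner\zeta d_W=0 .
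\end{align*}
These relations give {\bf I1} for $x$. Finally,
\[
\inner{\xi+e}{u-u_0}=\theta\sigma\norm b_W^2-(1-\theta)\sigma\eta^2=0,
\]
which gives {\bf I2} for $u$, because $u_0$ is an affine combination of stored points.
\end{proof}

In both proofs below, the oracle answers at most $K$ queries, including those made from the outputs. The subspace $L$, even after intersection with one more hyperplane, then has codimension at most $4K+5\le9K$.

\subsection{Proof of Theorem~\ref{th:low}}

Put $p_*=\min\{p,p'\}$ and
\[
F=12\,q\,n^{1/p^*}\sqrt K,\qquad S=7K^{1/p_*} .
\]
Let $\tau=R/F$ if $p\ge2$, and $\tau=R/S$ if $p<2$. Start with $\hat u=0$ and $\xi=\one_1$, and take $\gamma_U=-\gamma_V=\tau\sqrt n/12$. For a query $(W,v)$, let $L$ be given by Lemma~\ref{lm:step}. Put $Q=W$ if $p\ge2$, and $Q=W^{-1}$ if $p<2$. We choose a flat vector $\varphi$ and a spike $\psi$ in $L$.

\emph{The flat vector.} Let $P$ be the orthogonal projector onto $L$, let $\omega=\tr(PQP)>0$, and let $\mathsf g$ be a standard Gaussian vector. The variable $\norm{P\mathsf g}_Q^2$ has mean $\omega$ and second moment at most $3\omega^2$. By the Paley--Zygmund inequality, it is at least $\omega/2$ with probability at least $1/12$. Each entry of $P\mathsf g$ has variance at most one, so $\mathbb E\norm{P\mathsf g}_q^q\le nq^{q/2}$. By Markov's inequality, $\norm{P\mathsf g}_q$ exceeds $4\sqrt q\,n^{1/q}$ with probability at most $1/16$. Hence there is $\varphi\in L$ with
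\[
\norm\varphi_Q^2\ge\omega/2,\qquad\norm\varphi_q\le4\sqrt q\,n^{1/q}.
\]
For $q\ge2$ and all vectors $a$ and $\varphi$, the smoothness inequality of \cite{BCL} states that
\[
\tfrac12\big(\norm{a+\varphi}_q^2+\norm{a-\varphi}_q^2\big)\le\norm a_q^2+(q-1)\norm\varphi_q^2 .
\]
Choose the sign of $\varphi$ which minimizes the $\ell_q$ norm of the running sum of the flat vectors. This sum then always satisfies
\begin{equation}\label{flat}
\Big\|\sum\varphi\Big\|_{p^*}\le\Big\|\sum\varphi\Big\|_q\le4q\,n^{1/q}\sqrt K\le F .
\end{equation}

\emph{The spike.} Let $P'$ be the orthogonal projector onto $L\cap\varphi^\perp$. We have $\sum_i\norm{P\one_i}_Q^2=\omega$ and $\sum_i\norm{(I-P')\one_i}_2^2\le9K$. So there is an index $i$, not used at an earlier query, such that
\[
\norm{P\one_i}_Q^2\le4\omega/n,\qquad\norm{(I-P')\one_i}_2^2\le36K/n\le1/2 .
\]
Let $\psi=\pm P'\one_i$. Then $\inner\varphi\psi=0$ and $|\inner\psi{P\one_i}|=\norm{P'\one_i}_2^2\ge1/2$. By the Cauchy--Schwarz inequality,
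\begin{equation}\label{prod}
\norm\varphi_Q\norm\psi_{Q^{-1}}\ge\frac{\sqrt{\omega/2}}{2\sqrt{4\omega/n}}\ge\frac{\sqrt n}6 .
\end{equation}
Choose the sign so that the correction $\pm(I-P')\one_i$ has nonpositive inner product with the sum of the earlier corrections. The sum of all corrections then has Euclidean norm at most $6K/\sqrt n$. As the indices are distinct and $K\le n$,
\begin{equation}\label{spike}
\Big\|\sum\psi\Big\|_{p_*}\le K^{1/p_*}+n^{1/p_*-1/2}\,\frac{6K}{\sqrt n}\le S .
\end{equation}

\emph{Conclusion.} Take $(d,e)=(\tau\varphi,\psi)$ if $p\ge2$, and $(d,e)=(\tau\psi,\varphi)$ if $p<2$. By \eqref{prod}, condition \eqref{incr} holds, so every query can be answered. By \eqref{flat} and \eqref{spike}, the final vectors satisfy $\norm{\hat u}_p\le R$, while $\norm\xi_{p'}$ is at most $2S$ if $p\ge2$ and at most $2F$ if $p<2$. In either case,
\[
\frac{\gamma_U}{\norm\xi_{p'}}\ge\frac{R\sqrt n}{24FS}=\ell .
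\]
By {\bf I2}, the outputs satisfy $\inner\xi{u-u^*}=\gamma_U$ and $\inner\xi{u-u'}=2\gamma_U$. H\"older's inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{th:lp}}

Part (b) is proved in Appendix~\ref{app:ipm}. For part (a), both $\hat u$ and $\xi$ must stay positive. The signs of the spikes are therefore no longer free, and their corrections must be controlled in every coordinate. The next lemma, proved in Appendix~\ref{app:spike}, provides this control. Its reweighting argument is modeled on Lewis weights \cite{Lew}; compare also \cite{CLMMPS}.

\begin{lemma}\label{lm:spike}
Let $L\subset\R^n$ have codimension at most $m$, where $m\ge1$. Let $I\subset\{1,\dots,n\}$ and $\delta=32m/n$. There are a set $J\subset I$ with $|I\setminus J|\le n/16$, and vectors $c_j$, $j\in J$, supported in $I$, such that
\[
\one_j-c_j\in L,\qquad\norm{c_j}_\infty\le\delta,\qquad\norm{c_j}_2^2\le\delta,\qquad
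\Big\|\sum_{j\in H}c_j\Big\|_2^2\le2|H|\quad\forall H\subset J .
\]
\end{lemma}

Put $K=N+1\le\sqrt n/5000$, $h=8\sqrt n$ and $\delta=288K/n$. Then
\begin{equation}\label{small}
h\delta\le\frac12,\qquad\delta\le\frac16,\qquad hK\le n,\qquad 6\sqrt n+h^2\delta\le\frac n{64K}.
\end{equation}
Start with $\hat u=\xi=2\cdot\one$, and take $\gamma_U=-16n$. After $k$ queries we will have
\begin{equation}\label{form}
\hat u=2\cdot\one+h\sum_{l=1}^k\one_{j_l}+z,\qquad\xi=2\cdot\one+h\sum_{l=1}^k\one_{i_l}+z',
\end{equation}
where the $2k$ indices are distinct and
\begin{equation}\label{inv}
\max\{\norm z_\infty,\norm{z'}_\infty\}\le1,\qquad\max\{\norm z_2^2,\norm{z'}_2^2\}\le\frac{kn}{64K}.
\end{equation}
Assume this for some $k<K$, and let $(W,v)$ be the next query. Let $I$ consist of the unused indices $i$ with $|z_i|\le1/2$ and $|z_i'|\le1/2$. The other coordinates are frozen, as in partial coloring arguments \cite{LM}. By \eqref{inv}, $|I|\ge n-n/8-2K\ge3n/4$.

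We use the following observation twice. Let vectors $c_j$ be given by Lemma~\ref{lm:spike} for this $I$ and $m=9K$, and let $H\subset J$ have at least $n/4$ elements. Their mean over $H$ has Euclidean norm at most $\sqrt{8/n}$, and $\norm z_2\le\sqrt n/8$. Hence
\[
\frac1{|H|}\sum_{j\in H}\norm{z-hc_j}_2^2\le\norm z_2^2+6\sqrt n+h^2\delta\le\frac{(k+1)n}{64K}.
\]
Moreover, $hc_j$ is supported in $I$ and its entries have modulus at most $1/2$. So for some $j\in H$, the vector $z-hc_j$ satisfies \eqref{inv} with $k+1$ in place of $k$. The same holds for $z'$.

Apply Lemma~\ref{lm:spike} to the subspace $L$ of Lemma~\ref{lm:step}, obtaining $J$ and $\{c_j\}$. Sort $J$ by the positive numbers $\omega_j=\norm{\one_j-c_j}_W$, and split it into a lower half $J^-$ and an upper half $J^+$. Each half has at least $5n/16$ elements. Choose $j\in J^+$ by the observation for $z$, and set
\[
d=h(\one_j-c_j).
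\]
Next apply Lemma~\ref{lm:spike} to $L\cap d^\perp$, with the same $I$, obtaining $J'$ and $\{c_i'\}$. The set $J^-\cap J'$ has at least $n/4$ elements. Choose $i$ in it by the observation for $z'$, and set
\[
e=h(\one_i-c_i').
\]
Then $d,e\in L$ and $\inner de=0$. Since $\inner{\one_i-c_i'}{\one_i-c_i}\ge1-3\delta\ge1/2$, the Cauchy--Schwarz inequality gives
\[
\norm d_W\norm e_{W^{-1}}\ge h\omega_j\cdot\frac h{2\omega_i}\ge\frac{h^2}2=2|\gamma_U| .
\]
By Lemma~\ref{lm:step} the query can be answered, and \eqref{form}--\eqref{inv} hold for $k+1$.

At the end, \eqref{small}--\eqref{inv} show that $\hat u\ge\one$ and $\xi\ge\one$, and that both vectors have $\ell_1$ norm at most $4n$. In particular, $U\in\mathcal U_n$. Since the spikes of $\hat u$ and $\xi$ have distinct indices, $\inner\xi{\hat u}\le9n+6hK\le15n$. By {\bf I2}, every answer $u$ satisfies $\inner\xi u\le-n$, and so has an entry at most $-1/4$. If the output lies in $U$, it is one of these answers. Hence it is not in $U\cap\R^n_+$.\qed

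\appendix
\bigskip\noindent{\bf\Large Appendix}

\section{Proof of Lemma~\ref{lm:pot}}\label{app:pot}

(a) Only $\Phi\ge|G|^{p'}$ needs an argument. It is clear if $m\ge|G|^{p'}$. Otherwise, $G^2/t\ge|G|^{2-\nu p'}=|G|^{p'}$.

(b) The function $H(\mu,G)=\mu+G^2\mu^{-\nu}$ is convex in $\mu>0$, with derivative at most one. Its minimum over $\mu\ge1/n+|S|^p$ is attained at $m$ and equals $\Phi(S,G)$. Also, $\theta\in[0,1]$ and $\nu G^2/t=(1-\theta)m$. Put
\[
l=p|S|^{p-2}Sb,\qquad\Delta=|S+b|^p-|S|^p-l\ge0,\qquad\eta=\max\{l/m,-1/2\},\qquad\zeta=\frac\eta{1+\eta}.
\]
Since $m(1+\eta)+\Delta\ge1/n+|S+b|^p$, we have
\[
\Phi(S+b,G+a)\le H\big(m(1+\eta),G+a\big)+\Delta .
\]
By concavity, $(1+\eta)^{-\nu}=(1-\zeta)^\nu\le1-\nu\zeta$. Expanding, and using $\eta-\zeta=\eta\zeta$, we obtain
\[
H\big(m(1+\eta),G+a\big)\le\Phi(S,G)+\hat ua+\theta m\eta+(1-\theta)m\eta\zeta+\frac{(1-\nu\zeta)a^2}t-\frac{2\nu\zeta Ga}t .
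\]
Now $|\zeta|\le\min\{1,2|\eta|\}$ and $2\nu|\zeta Ga|/t\le m\zeta^2+a^2/t$. So the last three terms add up to at most $6m\eta^2+3a^2/t$. Furthermore,
\[
m\eta\le l+\frac{l^2}{2m},\qquad m\eta^2\le\frac{l^2}m\le p^2tb^2,\qquad\theta l=\hat xb .
\]
Finally, $|S|+|b|\le(1+1/p)\max\{|S|,p|b|\}$, so Taylor's theorem gives
\[
\Delta\le\frac{p^2}2(|S|+|b|)^{p-2}b^2\le\frac32\big(p^2tb^2+(p|b|)^p\big).
\]
Adding these estimates proves (b).\qed

\section{Proof of Lemma~\ref{lm:spike}}\label{app:spike}

There are vectors $r_i$, $i\in I$, spanning $\R^l$ for some $l\le m$, such that a vector $u$ supported in $I$ lies in $L$ if and only if $\sum_iu_ir_i=0$. If $l=0$, take $J=I$ and $c_j=0$. Otherwise, consider
\[
\sum_{i\in I}\big(1+\norm{Mr_i}_2^2\big)^{1/2}-\delta^{-1}\log|\det M|
\]
as a function of an invertible $l\times l$ matrix $M$. The sum grows at least linearly in $\norm M$, so the sublevel sets are compact and a minimizer exists. Replacing $r_i$ by $Mr_i$, we may assume that the minimizer is the identity. The optimality condition is then
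\begin{equation}\label{iso}
\sum_{i\in I}\pi_ir_ir_i^{\top}=\delta^{-1}I_l,\qquad\pi_i=\big(1+\norm{r_i}_2^2\big)^{-1/2}.
\end{equation}
Let $J=\{j\in I:\norm{r_j}_2\le1\}$. Taking traces gives $\sum_i\pi_i\norm{r_i}_2^2\le n/32$. Each $i\notin J$ contributes more than $1/2$ to this sum, so $|I\setminus J|\le n/16$.

For $j\in J$ and $i\in I$, define $(c_j)_i=\delta\pi_i\inner{r_i}{r_j}$. By \eqref{iso}, $\sum_i(c_j)_ir_i=r_j$, which means that $\one_j-c_j\in L$. Since $\pi_i\norm{r_i}_2\le1$, we have $\norm{c_j}_\infty\le\delta$. Since $\pi_i\le1$, \eqref{iso} also gives
\[
\Big\|\sum_{j\in H}c_j\Big\|_2^2\le\delta\Big\|\sum_{j\in H}r_j\Big\|_2^2 .
\]
The right side is at most $\delta$ if $|H|=1$. It is at most $2|H|$ in general, because $\pi_j\ge1/2$ on $J$ and hence $\sum_{j\in J}r_jr_j^\top\preceq2\delta^{-1}I_l$.\qed

\section{Proof of Theorem~\ref{th:lp}(b)}\label{app:ipm}

We use a standard infeasible primal-dual scheme with full Newton steps, of the kind studied in \cite{Roos}. The analysis is included to show that it fits the query model and needs no logarithm on $\mathcal U_n$. Products and quotients of vectors are taken entrywise.

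Let $E$ be the direction space of $U$. One query gives $u_0\in U$; put $a=\one-u_0$. The method maintains $\tau\in[0,1]$ and positive vectors $u$ and $x$ with
\begin{equation}\label{ipm}
u\in U+\tau a,\qquad x\in\one+E^\perp,\qquad\norm{ux-\one}_2\le1/4 .
\end{equation}
It starts from $\tau=1$ and $u=x=\one$, and stops when $\tau=0$.

Let $W=\diag(x/u)$. For $\sigma\in[0,\tau]$, let $u_\sigma$ be the $W$-projection of $\one/x$ onto $U+(\tau-\sigma)a$, and let $x_\sigma=x+W(\one/x-u_\sigma)$. Both vectors are affine in $\sigma$, so two queries to $U$ determine them for all $\sigma$. Put $d=W^{1/2}(u_\sigma-u)$ and $e=W^{-1/2}(x_\sigma-x)$. Then $x_\sigma-x\in E^\perp$ and
\[
d+e=\frac{\one-ux}{\sqrt{ux}},\qquad u_\sigma x_\sigma=\one+de,\qquad\inner de=-\sigma\inner a{x_\sigma-x}.
\]
In particular, $\norm{d+e}_2^2\le1/12$. Choose the largest $\sigma\in[0,\tau]$ for which $\norm d_2^2+\norm e_2^2\le1/2$. This inequality is strict at $\sigma=0$, so the chosen $\sigma$ is positive. Move to $(\tau-\sigma,u_\sigma,x_\sigma)$. Each entry of $u$ and $x$ changes by a fraction at most $\sqrt{2/3}$, and $\norm{de}_2\le1/4$. Thus positivity and \eqref{ipm} are preserved.

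At every step with $\sigma<\tau$, we have $\norm d_2^2+\norm e_2^2=1/2$ and hence $\inner de\le-1/5$. So $\inner a{x-\one}$, which starts at zero, increases by at least $1/(5\sigma)$. On the other hand, $u^*\ge\one$ and $x>0$ imply
\[
\inner a{x-\one}=\inner{\one-u^*}{x-\one}\le\inner{u^*-\one}\one\le3n .
\]
After $k$ such steps, the Cauchy--Schwarz inequality gives $k^2\le(\sum\sigma)(\sum1/\sigma)\le15n$. The total number of queries is therefore at most $1+2(\sqrt{15n}+1)\le8\sqrt n+3$.\qed

\end{document}
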